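\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\Err}{\mathrm{Err}_D(\theta_{\mathrm{priv}})}
\newcommand{\priv}{\theta_{\mathrm{priv}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Lap}{\mathrm{Lap}}

\title{Smooth Empirical Risk Minimization in Non-interactive Local
Differential Privacy: A Proof by Taylor's Formula}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wang, Gaboardi and Xu showed that a sufficiently smooth loss can be minimized
to error $\alpha$ under non-interactive local differential privacy, with a
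sample size in which the exponent of $1/\alpha$ does not grow with the
dimension $p$. Their proof rests on the theory of iterated Bernstein
operators. We give a short, self-contained proof of their bound from Taylor's
formula and one Chernoff estimate. It needs only $h$ derivatives of the loss,
where they assume $2h$. With all $2h$ derivatives, it lowers the exponent of
$1/\alpha$ from $2+2p/h$ to $2+p/h$, and a variant with one bit per player
lowers it to $2+p/(2h)$.
\end{abstract}

\section{Introduction}

In the local model of differential privacy \cite{DMNS,KLNRS}, a record is
randomized by its owner before any server sees it. A local protocol is
non-interactive if all owners speak once and at the same time. This rules out
the usual iterative optimization methods, since the server cannot ask for a
gradient at a point computed from earlier answers. This paper concerns the
basic positive result for smooth losses in this model.

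\paragraph{Problem setting}
There are $n$ players, and player $i$ holds a record $x_i$ from a universe
$\mathcal D$. A loss $\ell$ and a constraint set $\C\subseteq[0,1]^p$ are
public. For $D=(x_1,\dots,x_n)$, the empirical risk and the excess risk of an
output $\priv\in\C$ are
\[
\hat L(\theta)=\frac1n\sum_{i=1}^n\ell(\theta,x_i),\qquad
\Err=\hat L(\priv)-\min_{\theta\in\C}\hat L(\theta).
\]
The sample complexity is the number of players needed to have $\Err\le\alpha$
with probability at least $1-\beta$. Throughout, $\epsilon>0$, $0<\beta<1$ and
$b=\log(2/\beta)$.

\paragraph{Motivation}
For convex Lipschitz losses, the protocol of Smith, Thakurta and Upadhyay
\cite{STU} uses about $\alpha^{-(p+1)}$ players. The main theorem of Wang,
Gaboardi and Xu shows that smoothness (Definition~\ref{def:smooth}) reduces
this exponent, even without convexity.

\begin{theorem}[{\cite[Theorem 3]{WGX}}]\label{thm:wgx}
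Suppose that every $\ell(\cdot,x)$ is $(2h,T)$-smooth and that
$n\ge b\,4^{p(h+1)}/(\epsilon^2D_h^2)$, where $D_h>0$ depends only on $h$.
Then a non-interactive $\epsilon$-LDP algorithm achieves, with probability at
least $1-\beta$,
\begin{equation}\label{eq:R}
\Err\le\tilde O(R),\qquad
R=\big(D_h\sqrt p\big)^{\frac{p}{h+p}}
\Big(\frac{2^{(h+1)p}\sqrt b}{\epsilon\sqrt n}\Big)^{\frac{h}{h+p}},
\end{equation}
where $\tilde O$ suppresses $T$ and logarithmic factors.\footnote{The
statement in \cite{WGX} prints $\log(1/\beta)$, which its proof identifies
with $\log(2/\beta)$. It also writes the condition on $n$ with $\Omega(\cdot)$.
Our proof works for every value of $D_h>0$, so that constant can be absorbed
in $D_h$.}
\end{theorem}

Thus $n$ grows like $\alpha^{-(2+2p/h)}$, which is $\alpha^{-4}$ for $h=p$.
The algorithm of \cite{WGX} collects noisy loss values on a grid and rebuilds
$\hat L$ with an iterated Bernstein operator. Its analysis imports three
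facts: Micchelli's approximation theorem for this operator \cite{Mic}, which
supplies $D_h$; the multivariate extension of that theorem; and a bound on how
much the operator amplifies noise. The last two come from \cite{AR}. Is any of
this needed?

These facts serve to extract high-order information from function values
\emph{after} noise has been added. But each player knows her own loss exactly,
so she can differentiate it \emph{before} adding noise. Derivatives are
bounded by $T$ and commute with averaging, so they are as easy to collect as
values. The server then only has to write down a Taylor polynomial.

\paragraph{Our Contributions}
\begin{enumerate}
\item We prove Theorem~\ref{thm:wgx} for its whole range of parameters, with
explicit constants and assuming only $(h,T)$-smoothness
(Theorem~\ref{thm:main} and Corollary~\ref{cor:wgx}). The complete proof is
Appendices~\ref{app:prelim} and~\ref{app:main}.
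\item Other choices of the two parameters of our algorithm give better sample
complexities (Table~\ref{tab}). For $(\infty,T)$-smooth losses, the factor
$4^{p(p+1)}D_p^2\,p$ of \cite{WGX} becomes $C^p$ for an absolute constant $C$.
The dependence on $D_p$ was raised as a question there.
\item As a supplement, we prove the bound for the original Bernstein algorithm
too, with a constant exponential in $p$. We show that this algorithm, unlike
ours, needs such a constant (Proposition~\ref{prop:bern}).
\end{enumerate}

\begin{table}[h]
\centering
\begin{tabular}{|l|c|c|l|}
\hline
Method & $(2h,T)$-smooth & $(\infty,T)$-smooth & Approximation tool\\
\hline
\cite{WGX,WGSX} & $2+2p/h$ & any number $>2$ & iterated Bernstein operators\\
\hline
Theorem~\ref{thm:main} & $2+p/h$ & $2$ & Taylor's formula\\
\hline
Theorem~\ref{thm:bit} (one bit) & $2+p/(2h)$ & $2$ & Taylor's formula\\
\hline
\end{tabular}
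\caption{Exponent of $1/\alpha$ in the sample complexity, for fixed $p$ and
$\epsilon\le1$, ignoring logarithms.}\label{tab}
\end{table}

\section{Related Works}

Locally private convex optimization was studied with interaction by Duchi,
Jordan and Wainwright \cite{DJW}, and without it in \cite{STU,ZMW}. The only
earlier proof of Theorem~\ref{thm:wgx} that we know is the one in \cite{WGX},
which the journal version \cite{WGSX} retains. It adapts the Bernstein
mechanism of Ald\`a and Rubinstein \cite{AR} to the local model.

Our ingredients are not new. The closest algorithm is the functional mechanism
of Zhang et al.\ \cite{ZZXYW}, which works in the central model and adds
Laplace noise to the coefficients of one truncated Taylor expansion of the
objective. Our algorithm is a local, piecewise version of it. Describing a
smooth function by approximate derivatives on a grid goes back to Kolmogorov
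and Tikhomirov \cite{KT}. Vyb\'iral \cite{Vyb} approximates infinitely smooth
functions by a single expansion, computed from function values.
Section~\ref{sec:bit} uses the standard combination of coordinate sampling and
randomized response (see \cite{DJW,BS}). Our contribution is the observation
that these elementary tools give all of Theorem~\ref{thm:wgx}.

In the supplement on the Bernstein algorithm, inequality (\ref{eq:floater}) is
a crude form of an estimate of Floater \cite{Flo}, which we reprove. Deducing
Micchelli's bound from such estimates is also known; see Draganov \cite{Dra}.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Differential privacy in the local model.}
Each player sends a single message, which depends on her record and possibly
on public randomness.

\begin{definition}[\cite{KLNRS}]
The protocol is \emph{$\epsilon$-LDP} if, for each player and each value of
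the public randomness, changing her record changes the probability of any set
of messages by a factor of at most $e^\epsilon$.
\end{definition}

Let $\Lap(\sigma)$ have density $e^{-|y|/\sigma}/(2\sigma)$. When the server
estimates $M$ numbers, we write
\[
\lambda=\log(2M/\beta),\qquad
\tau=\max\big\{\sqrt{\lambda/n},\ \lambda/n\big\}.
\]
The first lemma is the usual guarantee of the Laplace mechanism \cite{DMNS}.

\begin{lemma}\label{lem:avg}
Let each player hold a vector in $I^M$, where $I$ is an interval of length
$w$, and send it with independent $\Lap(wM/\epsilon)$ noise added to each
coordinate. This is $\epsilon$-LDP. With probability at least $1-\beta$, the
average message is within $3wM\tau/\epsilon$ of the average vector in every
coordinate.
\end{lemma}

\paragraph{Taylor polynomials and approximation.}
For $a\in\{0,1,2,\dots\}^p$ we use the multi-index notation
$|a|=\sum_ja_j$, $a!=\prod_ja_j!$, $u^a=\prod_ju_j^{a_j}$ and
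$\partial^a=\prod_j\partial_j^{a_j}$.

\begin{definition}\label{def:smooth}
A function $f\in C^s([0,1]^p)$ is \emph{$(s,T)$-smooth} if
$|\partial^af|\le T$ whenever $|a|\le s$. It is \emph{$(\infty,T)$-smooth} if
this holds for every $s$.
\end{definition}

Fix integers $s,k\ge1$ and cut $[0,1]^p$ into $k^p$ closed cubes of side
$1/k$. Write $S_c$ for the cube with center $c$. Let $\mathcal J$ be the set of
pairs $(c,a)$ with $c$ a center and $|a|<s$. Its size is
\[
M=k^p\binom{p+s-1}{p}\le(sk)^p .
\]
An array $z\in\mathbb R^{\mathcal J}$ defines one polynomial for each cube:
\begin{equation}\label{eq:P}
P_c(\theta)=\sum_{|a|<s}z(c,a)\,\frac{(\theta-c)^a}{a!}.
\end{equation}

\begin{lemma}\label{lem:taylor}
If $f$ is $(s,T)$-smooth and $|z(c,a)-\partial^af(c)|\le\eta$ on $\mathcal J$,
then for every $c$ and $\theta\in S_c$,
\[
|P_c(\theta)-f(\theta)|\le
\frac{T}{s!}\Big(\frac p{2k}\Big)^s+e^{p/(2k)}\eta .
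\]
\end{lemma}

\paragraph{Our settings}
As in \cite{WGX}, the loss maps $[0,1]^p\times\mathcal D$ to $[0,1]$, and $\C$
is nonempty and closed. Neither has to be convex. We call the loss
$(s,T)$-smooth if $\ell(\cdot,x)$ is so for every $x$. In that case $\hat L$ is
$(s,T)$-smooth too.

\section{Low Dimensional Case}\label{sec:low}

Lemma~\ref{lem:taylor} asks for approximate derivatives of $\hat L$ at the
centers. These are averages over the players, so Lemma~\ref{lem:avg} provides
them. This gives Algorithm~\ref{alg}.

\begin{algorithm}[h]
\caption{Local Taylor Mechanism}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} an $(s,T)$-smooth loss $\ell$, privacy level
$\epsilon$, grid size $k$.
\For{each player $i$}
\State Send $z_i(c,a)=\partial^a\ell(c,x_i)+\Lap(2TM/\epsilon)$ for all
$(c,a)\in\mathcal J$, with independent noise.
\EndFor
\For{the server}
\State Form the polynomials (\ref{eq:P}) from $z=\frac1n\sum_iz_i$.
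\State Minimize $P_c(\theta)$ over all $c$ and $\theta\in\C\cap S_c$. Output
the minimizing $\theta$ as $\priv$.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
For an $(s,T)$-smooth loss and all $n,k\ge1$, Algorithm~\ref{alg} is
$\epsilon$-LDP, and with probability at least $1-\beta$,
\begin{equation}\label{eq:main}
\Err\le2T\left(\frac1{s!}\Big(\frac p{2k}\Big)^s
+\frac{6e^{p/(2k)}M\tau}{\epsilon}\right).
\end{equation}
\end{theorem}

Theorem~\ref{thm:wgx} is one choice of $s$ and $k$. Put
\[
K=\Big(\frac{D_h\epsilon\sqrt{pn}}{2^{(h+1)p}\sqrt b}\Big)^{\frac1{h+p}},
\qquad
\Lambda=\log\frac{2D_h\epsilon\sqrt n}{\beta}.
\]
Here $K$ is the grid size used in \cite{WGX}.

\begin{corollary}[Theorem~\ref{thm:wgx} with explicit factors]\label{cor:wgx}
Let the loss be $(h,T)$-smooth and let
$n\ge b\,4^{p(h+1)}/(\epsilon^2D_h^2)$. Run Algorithm~\ref{alg} with $s=h$ and
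$k=\lceil2^{h-1}K/h\rceil$. With probability at least $1-\beta$,
\[
\Err\le2T(\kappa+6\omega)\,R,\qquad\text{where}\quad
\kappa=\frac{(ep/2^h)^h}{D_h\sqrt p},\quad \omega=\tau\sqrt{n/b}.
\]
Both factors are logarithmic, uniformly in $p$: we have
$\kappa\le\Lambda^h/D_h$ and $\omega\le2\Lambda$. If $n\ge b$, as the proof in
\cite{WGX} assumes, then $\omega\le\log_2(2D_h\epsilon\sqrt n)$, so no power of
$\log(1/\beta)$ is hidden.
\end{corollary}

For fixed $p$ and $h$, the factor $\kappa$ is simply a constant.
Corollary~\ref{cor:wgx} uses half of the derivatives that
Theorem~\ref{thm:wgx} assumes, and using the rest improves the rate.

\begin{corollary}\label{cor:sample}
Let $\epsilon\le1$ and $\alpha\le T$. With suitable $s$ and $k$,
Algorithm~\ref{alg} has the following sample complexity.
\begin{enumerate}
\item For a $(2h,T)$-smooth loss and fixed $p,h,T$, it is
$\tilde O(\epsilon^{-2}\alpha^{-(2+p/h)})$.
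\item For an $(\infty,T)$-smooth loss and fixed $p,T$, it is
$\tilde O(\epsilon^{-2}\alpha^{-2})$. For all $p$ and $T$ it is at most
$C^p\epsilon^{-2}(T/\alpha)^4\log\frac{2T}{\alpha\beta}$, where $C$ is an
absolute constant.
\end{enumerate}
\end{corollary}

\paragraph{Loss values suffice.}
A player who can only evaluate $\ell$ may replace $\partial^a\ell(c,x_i)$ by
the corresponding forward difference quotient with step $\delta\le1/(2ks)$. By
the fundamental theorem of calculus, this quotient is an average of
$\partial^a\ell(\cdot,x_i)$ over points of $S_c$ within $\ell_1$-distance
$s\delta$ of $c$. So it lies in $[-T,T]$ and is within $Ts\delta$ of the
derivative. The noise is unchanged, and (\ref{eq:main}) grows by
$2e^{p/(2k)}Ts\delta$, which can be made arbitrarily small. If the quotients
are clipped to $[-T,T]$, privacy holds even for losses that are not smooth.

\paragraph{The original algorithm.}
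In \cite{WGX}, Theorem~\ref{thm:wgx} is stated for a particular algorithm, and
for completeness we treat that one as well. Define the Bernstein operator by
$Bf(y)=\E f(S/k)$ with $S\sim\mathrm{Bin}(k,y)$. Let $Q=I-(I-B)^h$, where $I$
is now the identity, and let $Q_j$ denote $Q$ acting on the $j$th variable. The
\emph{Local Bernstein Mechanism} estimates $\hat L$ at the $M=(k+1)^p$ points
of $\{0,\frac1k,\dots,1\}^p$ as in Lemma~\ref{lem:avg}, with $w=1$. It applies
$Q_1\cdots Q_p$ to the estimates and minimizes the result over $\C$. No other
result of this paper uses the next proposition.

\begin{proposition}\label{prop:bern}
Under the hypotheses of Theorem~\ref{thm:wgx}, run the Local Bernstein
Mechanism with $k=\lfloor K\rfloor$.
\begin{enumerate}
\item It is $\epsilon$-LDP, and with probability at least $1-\beta$,
\[
\Err\le2\Big(\frac{2^{hp}(2h)!\,T}{D_h\sqrt p}+3\omega\Big)R,
\]
where $\omega=\tau\sqrt{n/b}$ obeys the bounds of Corollary~\ref{cor:wgx}.
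\item Let $h=2$, $\epsilon=1$ and $\beta=1/4$. For an absolute constant $T$
and all large $p$, there is an instance with $R\le1.01^{-p}$ and
$\log n=O(p^2)$ on which $\Err\ge1/2$ with probability at least $3/4$.
\end{enumerate}
\end{proposition}

So for the Bernstein algorithm, the $\tilde O$ in (\ref{eq:R}) must be allowed
to hide a factor exponential in $p$. This is harmless in constant dimension.
Algorithm~\ref{alg} needs no such allowance.

\section{More Efficient Algorithms}\label{sec:bit}

In Algorithm~\ref{alg} every player sends $M$ real numbers. For
$\epsilon\le1$, one bit is enough. Assign to the players independent, public,
uniformly random pairs $J_1,\dots,J_n\in\mathcal J$. If $J_i=(c,a)$, player $i$
sends a random sign $y_i\in\{-1,1\}$ with mean
$\frac{\epsilon}{3T}\partial^a\ell(c,x_i)$. The server sets
\[
z(c,a)=\frac{3TM}{\epsilon n}\sum_{i:\,J_i=(c,a)}y_i
\]
and minimizes the polynomials (\ref{eq:P}) as before. Each player evaluates a
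single derivative.

\begin{theorem}\label{thm:bit}
Let the loss be $(s,T)$-smooth, $\epsilon\le1$ and $n\ge M\lambda$. This
protocol is $\epsilon$-LDP, and with probability at least $1-\beta$ it
satisfies (\ref{eq:main}) with $\sqrt M\,\tau$ in place of $M\tau$. For fixed
$p,s,T$, its sample complexity is $\tilde O(\epsilon^{-2}\alpha^{-(2+p/s)})$.
For an $(\infty,T)$-smooth loss and fixed $p,T$, it is
$\tilde O(\epsilon^{-2}\alpha^{-2})$.
\end{theorem}

\section{Conclusion and Discussion}

Once the players report derivatives, the theorem of Wang, Gaboardi and Xu
reduces to Taylor's formula and the concentration of an average. Our bounds,
like theirs, remain at least exponential in $p$, and we have not optimized
this dependence. We have not addressed their separate results on the server's
running time, on query release, or on generalized linear losses in high
dimension.

\appendix

\section{Details in Section~\ref{sec:prelim}}\label{app:prelim}

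\begin{proof}[Proof of Lemma~\ref{lem:avg}]
Two vectors in $I^M$ are at $\ell_1$-distance at most $wM$, so their message
densities have ratio at most $e^\epsilon$. If $\xi_1,\dots,\xi_n$ are
independent and $\E e^{\pm t\xi_i}\le e^{vt^2}$ for some $t>0$, then Markov's
inequality applied to $\exp(\pm t\sum_i\xi_i)$ gives
\begin{equation}\label{eq:chernoff}
\Pr\Big[\Big|\frac1n\sum_i\xi_i\Big|>vt+\frac{\lambda}{nt}\Big]
\le2e^{-\lambda}=\frac\beta M.
\end{equation}
For $\xi_i\sim\Lap(1)$ and $t\le\frac12$ we have
$\E e^{\pm t\xi_i}=(1-t^2)^{-1}\le e^{2t^2}$. With $v=2$ and
$t=\frac12\min\{1,\sqrt{\lambda/n}\}$, the threshold in (\ref{eq:chernoff}) is
at most $3\tau$. Rescale by $wM/\epsilon$ and take a union bound over the $M$
coordinates.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:taylor}]
Let $u=\theta-c$, so that $\|u\|_1\le p/(2k)$. The $s$th derivative of
$t\mapsto f(c+tu)$ is bounded by $T\|u\|_1^s$. By Taylor's formula, the
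polynomial (\ref{eq:P}) with the exact coefficients $\partial^af(c)$ is
therefore within $T\|u\|_1^s/s!$ of $f(\theta)$. Changing each of these
coefficients by at most $\eta$ changes its value by at most
$\eta\sum_a|u^a|/a!\le\eta\prod_je^{|u_j|}=\eta e^{\|u\|_1}$.
\end{proof}

\section{Details in Section~\ref{sec:low}}

\subsection{Proof of Theorems~\ref{thm:wgx} and~\ref{thm:main}}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Lemma~\ref{lem:avg} with $I=[-T,T]$ gives privacy. It also shows that, with
probability at least $1-\beta$, Lemma~\ref{lem:taylor} applies to $f=\hat L$
with $\eta=6TM\tau/\epsilon$. Let $\Delta$ be the resulting error bound. If the
server selects $(c,\priv)$, and $\theta^*\in S_{c^*}$ minimizes $\hat L$ over
$\C$, then
\[
\hat L(\priv)\le P_c(\priv)+\Delta\le P_{c^*}(\theta^*)+\Delta
\le\hat L(\theta^*)+2\Delta.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:wgx}, and so of
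Theorem~\ref{thm:wgx}]
By the definition of $K$,
\begin{equation}\label{eq:balance}
R=D_h\sqrt p\,K^{-h}=(2^{h+1}K)^p\,\frac{\sqrt{b/n}}{\epsilon}.
\end{equation}
The condition on $n$ says that $K^{h+p}\ge\sqrt p$, so $K\ge1$. Since
$2^{h-1}\ge h$, we get $2^{h-1}K\le hk\le2^hK$. Using $h!\ge(h/e)^h$,
$M\le(hk)^p$ and $e^{1/2}<2$, the two terms of (\ref{eq:main}) satisfy
\[
\frac1{h!}\Big(\frac p{2k}\Big)^h\le\Big(\frac{ep}{2^hK}\Big)^h=\kappa R,
\qquad
\frac{e^{p/(2k)}M\tau}{\epsilon}\le\frac{(2^{h+1}K)^p\tau}{\epsilon}=\omega R.
\]
It remains to bound $\kappa$ and $\omega$. The condition on $n$ gives
$\Lambda\ge p(h+1)\log2\ge ep/2$, hence $\kappa\le\Lambda^h/D_h$. Next,
$M\le2^{hp}K^{h+p}\le D_h\epsilon\sqrt n$, so $\lambda\le\Lambda$ and
$\omega=\max\{\sqrt{\lambda/b},\lambda/\sqrt{nb}\}\le2\Lambda$. If $n\ge b$,
then $\omega\le\lambda/b\le\log_2(2M)$.
\end{proof}

\subsection{Sample Complexity of Algorithm~\ref{alg}}

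\begin{proof}[Proof of Corollary~\ref{cor:sample}]
By (\ref{eq:main}), it suffices to have
\begin{equation}\label{eq:suff}
\frac T{s!}\Big(\frac p{2k}\Big)^s\le\frac\alpha4
\qquad\text{and}\qquad
n\ge\Big(\frac{24T}{\epsilon\alpha}\Big)^2e^{p/k}M^2\lambda,
\end{equation}
because the second condition forces $n\ge\lambda$ and so
$\tau=\sqrt{\lambda/n}$.

For part 1, take $s=2h$ and $k=\lceil p(4T/\alpha)^{1/s}\rceil$. The first
condition holds, and $M=O(\alpha^{-p/s})$.

For part 2, take $k=1$ and $s=\lceil ep+\log_2(4T/\alpha)\rceil$. The first
condition holds because $(p/2)^s/s!\le(ep/(2s))^s\le2^{-s}$. The two claims
follow from $M\le s^p$ and from $M\le2^{p+s-1}\le2^{(1+e)p}\cdot4T/\alpha$,
respectively.
\end{proof}

\subsection{The Local Bernstein Mechanism}

\begin{proof}[Proof of Proposition~\ref{prop:bern}, part 1]
For $f$ on $[0,1]$, let $\|f\|_r=\max_{j\le r}\sup|f^{(j)}|$. We claim that
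\begin{equation}\label{eq:floater}
\|(I-B)f\|_r\le\frac{(r+1)^2}{2k}\,\|f\|_{r+2}.
\end{equation}
Fix $j\le r$. If $j>k$, then $(Bf)^{(j)}=0$ and $(r+1)^2\ge2k$, so the bound
holds for the $j$th derivative. If $j\le k$, differentiate $Bf$ $j$ times and
write each $j$th difference of $f$ as an integral of $f^{(j)}$. This gives
\[
(Bf)^{(j)}(y)=q\,\E f^{(j)}(Y),\qquad
q=\prod_{i=0}^{j-1}\Big(1-\frac ik\Big),\qquad
Y=\frac{\mathrm{Bin}(k-j,y)+U_1+\dots+U_j}{k},
\]
where the $U_i$ are uniform on $[0,1]$ and all summands are independent. We
have $0\le1-q\le\frac{j(j-1)}{2k}$, $|\E Y-y|\le\frac j{2k}$ and
$\mathrm{Var}\,Y\le\frac1{4k}$, hence $\E(Y-y)^2\le\frac{j+1}{4k}$. Expanding
$f^{(j)}$ to first order at $y$ yields
\[
|f^{(j)}(y)-(Bf)^{(j)}(y)|
\le\Big(\frac{j(j-1)}{2k}+\frac j{2k}+\frac{j+1}{8k}\Big)\|f\|_{j+2},
\]
which proves (\ref{eq:floater}).

Apply (\ref{eq:floater}) with $r=0,2,\dots,2h-2$ and use $2k\ge K$. This gives
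$\sup|(I-Q_j)\hat L|\le(2h)!\,TK^{-h}$ for each $j$. The operator
$Q=\sum_{i=1}^h(-1)^{i-1}\binom hiB^i$ reads only grid values, and it has norm
at most $2^h$ for the supremum norm. So the identity
$I-Q_1\cdots Q_p=\sum_jQ_1\cdots Q_{j-1}(I-Q_j)$ gives
\[
\sup|\hat L-Q_1\cdots Q_p\hat L|\le2^{hp}(2h)!\,TK^{-h}.
\]
Lemma~\ref{lem:avg} gives privacy. Since $M\le(2K)^p$, it also shows that with
probability at least $1-\beta$ the noise moves $Q_1\cdots Q_p\hat L$ by at most
$2^{hp}\cdot3M\tau/\epsilon\le3\omega R$. The excess risk is at most twice the
sum of these two errors, and (\ref{eq:balance}) finishes the estimate. The
bounds on $\omega$ hold as before, because $M\le2^{hp}K^{h+p}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:bern}, part 2]
Take the least $n$ for which $K\ge1.01^p$. For large $p$ the condition on $n$
holds, $k\le2\cdot1.01^p$, $\log n=O(p^2)$, and
$R=D_2\sqrt p\,K^{-2}\le1.01^{-p}$. Fix a smooth $\psi:[0,\infty)\to[0,1]$ with
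$\psi(0)=0$ and $\psi=1$ on $[1,\infty)$. Put $\phi(y)=\psi(ky)$ and
\[
\ell(\theta,x)=\theta_1\Big(1-k^{-4}\prod_{j=2}^p\phi(\theta_j)\Big),
\qquad \C=[0,1]\times\{3/k\}^{p-1}.
\]
A derivative of order at most $4$ affects at most four factors of the product,
so $\ell$ is $(4,T)$-smooth with $T$ depending only on $\psi$. On $\C$ we have
$\hat L(\theta)=(1-k^{-4})\theta_1$.

On the grid, $1-\phi$ is the indicator of $0$. Since $Q=2B-B^2$ and
$S\sim\mathrm{Bin}(k,3/k)$ tends to a Poisson variable of mean $3$,
\[
Q\phi(3/k)=1-2(1-3/k)^k+\E(1-S/k)^k
\longrightarrow1-2e^{-3}+e^{-3(1-1/e)}>1.05 .
\]
As $Q$ fixes affine functions, $Q_1\cdots Q_p\hat L$ is linear in $\theta_1$ on
$\C$, with slope at most $1-k^{-4}1.05^{p-1}$ for large $p$. This is eventually
below $-1$, because $1.01^4<1.05$. With probability at least $3/4$, the noise
moves this function by at most $3\omega R=o(1)$. The output then has
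$\theta_1=1-o(1)$, and its excess risk is $1-o(1)$.
\end{proof}

\section{Details in Section~\ref{sec:bit}}

\begin{proof}[Proof of Theorem~\ref{thm:bit}]
Given $J_i$, each sign has probability between $\frac12(1-\epsilon/3)$ and
$\frac12(1+\epsilon/3)$. For $\epsilon\le1$ the ratio of these is at most
$1+\epsilon\le e^\epsilon$, which gives privacy.

Fix $(c,a)$. Let $W_i=y_i$ if $J_i=(c,a)$, and $W_i=0$ otherwise. Then
$z(c,a)=\frac{3TM}{\epsilon n}\sum_iW_i$ has mean $\partial^a\hat L(c)$. Also
$|W_i|\le1$ and $\E W_i^2=1/M$. From $e^u\le1+u+u^2$ for $|u|\le1$, we get
$\E e^{\pm t(W_i-\E W_i)}\le e^{t^2/M}$ for $0<t\le1$. Use
(\ref{eq:chernoff}) with $v=1/M$ and $t=\sqrt{M\lambda/n}$, and take a union
bound over $\mathcal J$. With probability at least $1-\beta$,
Lemma~\ref{lem:taylor} then applies to $\hat L$ with
\[
\eta=\frac{3TM}{\epsilon}\cdot2\sqrt{\frac{\lambda}{Mn}}
=\frac{6T\sqrt M\,\tau}{\epsilon}.
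\]
Conclude as in Theorem~\ref{thm:main}. The sample complexities follow from
(\ref{eq:suff}) with $M$ in place of $M^2$. For an $(s,T)$-smooth loss take
$k=\lceil p(4T/\alpha)^{1/s}\rceil$, and for an $(\infty,T)$-smooth loss take
$k$ and $s$ as in part 2 of Corollary~\ref{cor:sample}.
\end{proof}

\end{document}
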